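# The Price of Accuracy for Every Linear Aggregation in Locally Private Crowdsensing, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrusted fusion center pays users for locally private reports and wants the average of their data. We ask what budget it needs when the data lie in an arbitrary compact set $\mathcal X\subset\mathbb R^d$ of diameter $\gamma$ and the root-mean-square Euclidean error must be at most $\alpha$. This covers histograms, marginals and every other linear aggregation. For a sufficiently large crowd we answer the question in two regimes, up to powers of $\log(\gamma/\alpha)$ in the budget and the accuracy. No factor depends on $d$ or on the size of $\mathcal X$. If each user's privacy loss is capped at $\bar\epsilon\le1$, the total loss that must be bought is governed by
$$\frac1{\bar\epsilon}\,\sup_{t\ge\alpha}\ \min_E\Big\{\frac{t^2}{\alpha^2}\dim E+\frac{t^4}{\alpha^4}\log N(\mathcal X/E,t)\Big\},$$
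where $E$ is a subspace and $N(\mathcal X/E,t)$ is the covering number of $\mathcal X$ after $E$ is projected out. Without a cap, it is governed by $\sup_{t\ge\alpha}(t/\alpha)^2\log N(\mathcal X,t)$. The lower bounds allow adaptive questions and biased estimators. The upper bounds use one non-adaptive report per selected user. For users with linear privacy costs and hidden preferences, we derive explicit incentive compatible contracts that are optimal in the same sense.

## I. Introduction

In crowdsensing, a fusion center (FC) computes statistics from data held by participatory users (PUs). When FC is not trusted, each PU randomizes her report and is paid for the privacy she still loses. The operator of such a system needs to know what a given accuracy will cost.

Zhang, He, Chen and Zhang [1] posed this as a contract design problem. Their mechanism, REAP, has PUs add Laplace noise to scalar readings, averages the reports, and screens hidden privacy preferences with a menu of contracts. It optimizes the menu for that one randomizer and estimator, and it leaves other aggregations to future work.

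Two difficulties arise beyond this setting. First, a histogram or a table of marginals is the average of a vector-valued reading, and its cost depends on the shape of the set of possible readings. Second, in high dimension a biased estimator can be far cheaper than an unbiased one. A lower bound on the price must therefore cover all estimators, and also all adaptive choices of questions.

For a general domain, the best bounds we know of that are free of dimension factors are those of Błasiok, Bun, Nikolov and Steinke [9]. Their upper and lower bounds can differ by a factor of order $(\gamma/\alpha)^2$, even when all PUs are identical. We remove this polynomial gap. Our contributions, all for Euclidean error and sufficiently large crowds, are as follows.

1. For a privacy cap $\bar\epsilon\le1$, we determine the total privacy loss needed for every domain and accuracy, up to powers of $\log(\gamma/\alpha)$ and a constant rescaling of $\alpha$ (Theorem 1). This also determines the sample complexity of locally private mean estimation in that regime. The main step is an inverse theorem: if a cheap protocol exists, then at each scale above a constant multiple of $\alpha$ the domain lies near few translates of one low-dimensional subspace.
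2. We give an explicit menu of contracts whose budget is optimal up to such logarithms in budget and accuracy, under both complete and incomplete information (Theorem 3).
3. We solve the uncapped problem in the same sense (Theorem 4). Comparing the two answers gives the cost of the cap.

Section II reviews related work. Section III gives the model and the relation between privacy and accuracy. Section IV designs the contracts, and Section V removes the cap. Section VI works out examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

Ghosh and Roth [2] introduced markets for differential privacy with a trusted buyer. Wang, Ying and Zhang [3] treated binary data and an untrusted buyer. Fallah et al. [4] combined minimax estimation of a scalar mean with Bayesian mechanism design, for preferences independent of the data. Buying data through lotteries, when costs may be correlated with the data, was studied in [5], [6]. Our payment rule is that of [1], with Myerson's ironing [19].

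A second line of work studies local privacy without payments. Optimal rates are known for particular domains, such as balls and histograms [7], [8]. For a general domain and privacy level $\epsilon\le1$, the sample complexity bounds of [9] are, up to logarithms and rescaling of $\alpha$,
$$\epsilon^{-2}\sup_{t\ge\alpha}(t/\alpha)^2\log N(\mathcal X,t)\quad\text{and}\quad\epsilon^{-2}\sup_{t\ge\alpha}(t/\alpha)^4\log N(\mathcal X,t).$$
Factorization norms characterize non-interactive protocols under worst-coordinate error [10], and unbiased non-interactive protocols [11]. Neither result covers arbitrary estimators under Euclidean error.

Our capped protocol is assembled from known parts: a randomizer of the type in [7], the chaining of [9], and the combination of a subspace with a projection step from [12]. The new content is the matching formula and the lower bounds.

The lower bounds also borrow several devices. Diluting a distribution is used in [13], [9]. Isolating the linear Hermite term is the method of Pisier's $K$-convexity estimate [14], and a related comparison between widths and entropies of convex hulls appears in [15]. Conditioning to reduce dependence follows [16]. The uncapped bound uses Maurey's sampling argument and a form of the information inequality of Barnes and Özgür [17].

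## III. System Model

### A. System Overview

There are $n$ PUs. PU $i$ holds $x_i\in\mathcal X$, where $\mathcal X\subset\mathbb R^d$ is a known compact set of diameter $\gamma>0$. FC wants $s=\frac1n\sum_ix_i$. Any finite list of linear statistics has this form, with $x_i$ the vector of PU $i$'s contributions.

We write $|\cdot|$ for the Euclidean norm and use natural logarithms unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line. The target accuracy satisfies $0<\alpha\le\gamma$, and
$$L=2+\log_2(\gamma/\alpha).$$

### B. Differentially Private Data Reporting

**Definition 1 (Protocol).** A report of *level* $\epsilon$ is drawn from a density $f(y|x)$ with $f(y|x)\le e^\epsilon f(y|x')$ for all $y$ and all $x,x'\in\mathcal X$. A protocol has a bounded number of rounds. In each round, FC uses its coins and the earlier reports to choose a PU, a level and a density, and receives that PU's report. The transcript consists of the coins and the reports. The estimate $\hat s$ is any function of the transcript.

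**Definition 2 (Privacy loss).** The loss $\ell_i$ of PU $i$ is the sum of the levels of her reports. A protocol has *cap* $\bar\epsilon$ if $\ell_i\le\bar\epsilon$ always holds for every $i$. Its *total loss* $\Lambda$ is the supremum of $\mathbb E\sum_i\ell_i$ over all data vectors.

Every sequentially interactive $\bar\epsilon$-locally private protocol has cap $\bar\epsilon$. Until Section V we assume $\bar\epsilon\le1$, since [1] motivates linear privacy costs for small levels.

**Definition 3 (Accuracy).** A protocol is $\alpha$-accurate if $\mathbb E|\hat s-s|^2\le\alpha^2$ for every data vector.

By Chebyshev's inequality, such a protocol is $(\alpha/\sqrt{1-\delta},\delta)$-accurate in the sense of [1].

### C. Privacy versus Accuracy

Let $N(A,t)$ be the least number of closed balls of radius $t$, centered in $A$, that cover $A$. For a linear subspace $E$, let $A/E$ be the orthogonal projection of $A$ onto $E^\perp$. Define
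$$\Gamma(\alpha)=\sup_{t\ge\alpha}\ \min_E\Big\{\frac{t^2}{\alpha^2}\dim E+\frac{t^4}{\alpha^4}\log N(\mathcal X/E,t)\Big\}.$$
This vanishes at arguments $\ge\gamma$, and
$$\Gamma(a\alpha)\le\Gamma(\alpha)/a^2\qquad(a\ge1).\tag{1}$$

**Theorem 1.** *Let $0<\bar\epsilon\le1$.*

*(a) If $n\ge\gamma^2/\alpha^2$, every $\alpha$-accurate protocol with cap $\bar\epsilon$ has*
$$\Lambda\ge\frac{c\,\Gamma(C\alpha)}{L^{10}\,\bar\epsilon}.$$

*(b) If $n\ge n_0:=CL^5\,\Gamma(\alpha/4)/\bar\epsilon^2$, there is an $\alpha$-accurate non-adaptive protocol that takes one report of level $\bar\epsilon$ from each of at most $n_0$ uniformly chosen PUs. In particular, $\Lambda\le CL^5\,\Gamma(\alpha/4)/\bar\epsilon$.*

Parts (a) and (b) are proved in Appendices B and C.

**Observation 1.** Since $\Lambda\le n\bar\epsilon$, the sample complexity of $\bar\epsilon$-locally private mean estimation is $\Gamma/\bar\epsilon^2$, up to the stated factors and among crowds with $n\ge\gamma^2/\alpha^2$. Adaptivity gains no more than these factors on any domain. The upper bound of [9] corresponds to always taking $E=\{0\}$.

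## IV. Incentive Mechanism Design

### A. Contract Formulation

There are $k$ types with privacy preferences $0<\theta_1<\dots<\theta_k$. FC knows that $\lambda_j\ge1$ PUs have type $j$. Accuracy is required for every data vector, so the data may depend on the types in any way.

A contract item $(\epsilon_j,p_j)$ pays $p_j$. It guarantees that the signer's loss never exceeds $\bar\epsilon$ and has expectation at most $\epsilon_j$, whatever the data. A PU with preference $\theta$ values the item at $p_j-\theta\epsilon_j$. These are the contracts of [1], with lotteries allowed.

**Problem 1.** Minimize $\sum_j\lambda_jp_j$ subject to the following constraints.

- *Individual rationality (IR):* $p_j-\theta_j\epsilon_j\ge0$ for all $j$.
- *Incentive compatibility (IC):* $p_j-\theta_j\epsilon_j\ge p_l-\theta_j\epsilon_l$ for all $j,l$.
- *Accuracy:* some $\alpha$-accurate protocol honors every guarantee when each type signs its own item.

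Let $B^*(\alpha)$ be the infimum. Under complete information FC observes the types, and IC is dropped.

### B. Payments under Complete and Incomplete Information

We attach a unit price $h_j$ to each type. Under complete information, $h_j=\theta_j$.

Under incomplete information, put $m_j=\lambda_1+\dots+\lambda_j$ and $m_0=0$. Let $\Phi$ be the greatest convex minorant of the points $(0,0)$ and $(m_j,\theta_jm_j)$. Let $h_j$ be its slope on $[m_{j-1},m_j]$. In both scenarios, $0<h_1\le\dots\le h_k$.

**Lemma 2.** *Every feasible menu costs at least $\sum_j\lambda_jh_j\epsilon_j$. If $\epsilon_j\ge0$ is a non-increasing function of $h_j$, this cost is attained by payments that satisfy the incentive constraints. They are $p_j=\theta_j\epsilon_j$ under complete information, and*
$$p_j=\sum_{l\ge j}\theta_l(\epsilon_l-\epsilon_{l+1}),\qquad\epsilon_{k+1}=0,\tag{2}$$
*under incomplete information.*

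*Proof.* The complete information case follows from IR. Under incomplete information, adding the two IC constraints of adjacent types shows that $\epsilon_j$ is non-increasing. We also have $p_k\ge\theta_k\epsilon_k$ and $p_j-p_{j+1}\ge\theta_j(\epsilon_j-\epsilon_{j+1})$, so $p_j$ is at least the value in (2). Hence
$$\sum_j\lambda_jp_j\ge\sum_l\theta_lm_l(\epsilon_l-\epsilon_{l+1})\ge\sum_l\Phi(m_l)(\epsilon_l-\epsilon_{l+1})=\sum_j\lambda_jh_j\epsilon_j.$$
If $\Phi(m_l)<\theta_lm_l$, then $l<k$ and $h_l=h_{l+1}$. So both inequalities are equalities for the stated menu. Under (2), type $i$ obtains $\sum_{l\ge j}(\theta_l-\theta_i)(\epsilon_l-\epsilon_{l+1})$ from item $j$. This is maximal and nonnegative at $j=i$. ∎

### C. Near-Optimal Contract Design

Let $\pi_j$ be the fraction of PUs whose unit price is at least $h_j$. Put $F=\Gamma/\bar\epsilon$ and
$$V(\alpha)=\max_j\ h_j\,F(\alpha/\pi_j).\tag{3}$$

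**Theorem 3.** *Let $\bar\epsilon\le1$. The following holds in both information scenarios.*

*(a) If $n\ge\gamma^2/\alpha^2$, then $B^*(\alpha)\ge cL^{-10}\,V(C\alpha)$.*

*(b) If $n\ge CL^5\,\Gamma(\alpha/(CL))/\bar\epsilon^2$, then $B^*(\alpha)\le CL^6\,V(\alpha/(CL))$. For a suitable absolute constant $C_1$, this is achieved by the payments of Lemma 2 and*
$$\epsilon_j=\frac{C_1L^5}{n\pi_j}\,F\Big(\frac{\alpha}{C_1L\pi_j}\Big)\ \text{ if }\pi_j>\frac{\alpha}{2\gamma},\qquad\epsilon_j=0\ \text{ otherwise.}\tag{4}$$

*Proof.* (a) Take a feasible menu of cost $B$ and fix $j$. We may assume $\alpha/\pi_j\le\gamma$. Freeze the data of all PUs with unit price below $h_j$, and let FC simulate their reports. The protocol now estimates the average of the other $n\pi_j$ PUs with accuracy $\alpha/\pi_j$. By Lemma 2, its total loss is at most $B/h_j$. Since $n\pi_j\ge\gamma^2\pi_j^2/\alpha^2$, Theorem 1(a) gives $B/h_j\ge cL^{-10}F(C\alpha/\pi_j)$.

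(b) By (1), the function $u\mapsto F(a/u)/u$ is non-decreasing for each $a>0$. So (4) is a non-increasing function of $h_j$.

The types with $\pi_j\le\alpha/(2\gamma)$ form at most that fraction of the crowd. FC replaces their data by a fixed point of $\mathcal X$, which causes an error of at most $\alpha/2$.

Divide the other types into at most $L$ groups, according to the interval $(2^{-g-1},2^{-g}]$ that contains $\pi_j$. If a group holds a fraction $u$ of the crowd, then $u\le2\pi_j$ for each of its types. Apply Theorem 1(b) to each group with accuracy $\alpha/(2Lu)$. No reports are needed if this exceeds $\gamma$.

The logarithmic factor at this accuracy is at most $2L$. So each member's expected loss is at most $CL^5F(\alpha/(8Lu))/(nu)$. By the monotonicity above, this is at most (4). The same monotonicity and the assumption on $n$ show that each group is large enough. The groups contribute a total error of at most $\alpha/2$.

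Finally, each group contributes at most $2$ to $\sum_j\lambda_j/(n\pi_j)$. By Lemma 2, the cost is at most $2C_1L^6V(\alpha/(C_1L))$. ∎

**Observation 2.** In (3), the aggregation task enters only through $F$. Information asymmetry enters only by replacing $\theta_j$ with $h_j$.

### D. Discussions on Practical Implementation

Each item in (4) is a lottery. With probability at most $\epsilon_j/\bar\epsilon$, the signer sends one randomized bit of level $\bar\epsilon$. The payments are fixed, so the budget holds with certainty.

We keep two assumptions of [1]. A trusted application on the device runs the agreed randomizer on the true data. The privacy guarantee covers the data but not the choice of item. We make no claim about the time needed to find the subspaces and covers in $\Gamma$.

## V. Generalization to the Uncapped Case

Suppose now that PUs will sell reports of any level at the same linear cost. Define
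$$\Psi(\alpha)=\sup_{t\ge\alpha}\frac{t^2}{\alpha^2}\log N(\mathcal X,t).$$

**Theorem 4.** *Suppose there is no cap.*

*(a) If $n\ge\gamma^2/\alpha^2$, every $\alpha$-accurate protocol has $\Lambda\ge c\,\Psi(C\alpha)$.*

*(b) If $n\ge CL^2\gamma^2/\alpha^2$, some $\alpha$-accurate non-adaptive protocol has $\Lambda\le CL^3\,\Psi(\alpha/4)$. It takes at most one report per PU, and all PUs have the same expected loss.*

*(c) If $n\ge CL^4\gamma^2/\alpha^2$ and $V$ is defined by (3) with $F=\Psi$, then*
$$c\,V(C\alpha)\le B^*(\alpha)\le CL^4\,V(\alpha/(CL)).$$

The proof is in Appendix D. The quantity $\Psi$ appears in the lower bound of [9] for small levels. Part (a) needs a different argument, because dilution does not reduce the information in a high-level report quadratically.

**Observation 3.** Taking $E=\{0\}$ gives $\Gamma(\alpha)\le(\gamma/\alpha)^2\Psi(\alpha)$. Up to the logarithms and rescalings above, a cap of $1$ therefore raises the price by a factor of at most $(\gamma/\alpha)^2$.

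## VI. Case Studies

Let $\mathcal X$ lie in the unit ball of $\mathbb R^D$, and let $H$ be large. Assume the following.

- For $t\le2$, we have $\log N(\mathcal X,t)\le CH\log(3/t)$.
- Some distribution on $\mathcal X$ has covariance at most $(C/D)I$ and gives mass at most $e^{-cH}$ to each ball of radius $1/2$ centered in $\mathcal X$.

Then, for $\alpha\le1/8$ and up to constant factors,
$$\Gamma(\alpha)\asymp\min\{D/\alpha^2,\ H/\alpha^4\},\qquad\Psi(\alpha)\asymp H/\alpha^2.$$

The claim for $\Psi$ is immediate. For the upper bound on $\Gamma$, take $E=\mathbb R^D$ or $E=\{0\}$. For the lower bound, take $t=1/8$ and suppose $\dim E\le c'D$ with $c'$ small. By Markov's inequality, half of the mass lies on points whose deviation from the mean has a component in $E$ of length at most $1/16$. Two such points that project into one ball of radius $1/8$ in $E^\perp$ are within $1/2$ of each other. So $N(\mathcal X/E,1/8)\ge e^{cH}/2$.

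Standard covering and concentration estimates give the following parameters.

| Aggregation | $\Gamma$ (cap $1$) | $\Psi$ (no cap) |
|---|---|---|
| Unit vectors in $\mathbb R^d$ | $d/\alpha^2$ | $d/\alpha^2$ |
| Histogram with $d$ bins | $\min\{d/\alpha^2,\ (\log d)/\alpha^4\}$ | $(\log d)/\alpha^2$ |
| Second moments $vv^\top$ of unit vectors $v\in\mathbb R^p$ | $\min\{p^2/\alpha^2,\ p/\alpha^4\}$ | $p/\alpha^2$ |
| All $r$-way parities of $p$ bits, scaled to unit norm, $r$ fixed | $\min\{p^r/\alpha^2,\ p/\alpha^4\}$ | $p/\alpha^2$ |

Up to logarithms, the cap costs nothing for unit vectors. For large histograms it costs the full factor of Observation 3.

## VII. Conclusion

We determined, up to powers of $\log(\gamma/\alpha)$ in budget and accuracy, the price of any linear aggregation under Euclidean error in a large crowd. The result covers privacy caps of at most $1$ and the uncapped case, and explicit contracts attain it. We did not optimize the logarithmic factors. Large finite caps, other error norms and nonlinear aggregations such as the maximum remain open.

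## Appendix A: Standard Facts

Throughout, $G$ is a standard Gaussian vector. We write $\mathrm{Ent}$ for Shannon entropy, $\mathsf I$ for mutual information, and $\|M\|_2=(\mathbb E|M|^2)^{1/2}$. A set is *$t$-separated* if its pairwise distances exceed $t$.

**(F1) Sudakov's inequality** [20]. If $S$ is finite and $t$-separated, then $\mathbb E\max_{z\in S}\langle G,z\rangle\ge ct\sqrt{\log|S|}$.

**(F2)** A distribution at KL divergence $D$ from the law of $G$ has a mean of length at most $\sqrt{2D}$. Applying this to the law of $G$ given a random vector $M$ yields (cf. [18])
$$|\mathbb E\langle G,M\rangle|\le\|M\|_2\sqrt{2\,\mathsf I(G;M)}.$$

**(F3) Hermite expansion.** A square-integrable vector function $f(G)$ is an orthogonal sum $\sum_{j\ge0}f^{(j)}(G)$, with $f^{(1)}(G)=\mathbb E[f(G)G^\top]G$. If $G'$ is an independent copy of $G$ and $|\rho|\le1$, then
$$\mathbb E\big[f(\rho G+\sqrt{1-\rho^2}\,G')\mid G\big]=\sum_j\rho^jf^{(j)}(G).$$

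**(F4)** For each integer $\nu\ge1$ there is a finitely supported random pair $(\xi,\rho)\in\{\pm1\}\times[-\frac12,\frac12]$ with
$$\mathbb E[\xi\rho]=\frac1{2\nu},\qquad\mathbb E[\xi\rho^j]=0\quad(0\le j\le\nu,\ j\ne1).$$
Indeed, Bernstein's inequality gives $|p'(0)|\le2\nu\max_{[-1/2,1/2]}|p|$ for polynomials of degree at most $\nu$. By finite-dimensional duality, $p\mapsto p'(0)/(2\nu)$ is a finite convex combination of functionals $p\mapsto\pm p(\rho)$.

## Appendix B: Proof of Theorem 1(a)

Call a set $Z$ *$(\beta,\sigma)$-stable* if each finitely supported distribution $P$ on $Z$ can be assigned a random vector $M_P$ such that, for all $P,P'$,
$$\|M_P-\mathrm{mean}(P)\|_2\le\beta,\qquad\mathrm{KL}(M_P\,\|\,M_{P'})\le\sigma\|P-P'\|_1^2.$$

**Lemma 5.** *Under the assumptions of Theorem 1(a), every subset of an orthogonal projection of $\mathcal X-\mathcal X$ is $(4\alpha,C\bar\epsilon\Lambda)$-stable.*

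*Proof.* Run the protocol on independent samples from a distribution $P$ on $\mathcal X$. Its root-mean-square distance from $\mathrm{mean}(P)$ is at most $\alpha+\gamma/\sqrt n\le2\alpha$.

Fix a history after which FC asks PU $i$ for a report of level $\epsilon$. The likelihood of the history factorizes over PUs. So the posterior of $x_i$ is proportional to $gP$, where $g$ does not depend on $P$. By the cap, we can normalize $g$ so that $1\le g\le e$. The posteriors under $P$ and $P'$ therefore differ by at most $2e\|P-P'\|_1$ in the $1$-norm.

Let $f_*(y)$ be the minimum of $f(y|x)$ over the two supports. Then $0\le f(y|x)-f_*(y)\le(e^\epsilon-1)f_*(y)$. The two conditional densities of the report are both at least $f_*$, and they differ by at most $2e(e^\epsilon-1)\|P-P'\|_1f_*$. Their $\chi^2$-divergence, and hence their KL divergence, is at most $C\epsilon^2\|P-P'\|_1^2$.

Since $\epsilon^2\le\bar\epsilon\epsilon$, the chain rule shows that $\mathcal X$ is $(2\alpha,C\bar\epsilon\Lambda)$-stable.

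For a subset of a projection of $\mathcal X-\mathcal X$, fix for each point a pair $(x,x')$ whose difference projects to it. Run the protocol independently on the two induced distributions, subtract the outputs and project. This at most doubles both parameters. ∎

The next lemma is the inverse theorem at a single scale.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $Z=-Z$ be a compact $(\beta,\sigma)$-stable set that contains $0$ and lies in the ball of radius $2t$ about $0$. Suppose $t\ge C_0\beta$, and put $\nu=\lceil\log_2(t/\beta)\rceil$. Then some subspace $E$ satisfies*
$$\dim E\le C\nu^{10}\sigma\beta^2/t^2,\qquad\log N(Z/E,t/2)\le C\nu^{10}\sigma\beta^4/t^4.$$

*Proof.* Let $a\ge7$ be a large absolute integer, fixed in Step 4. Put
$$q=a\nu^2,\qquad b_{\max}=\Big\lfloor\frac{t^2}{q^2\beta^2}\Big\rfloor,\qquad Q=\frac{4q^3\sigma\beta^2}{t^2}.$$
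Choose $C_0\ge16$ so large that $b_{\max}\ge1$ whenever $t\ge C_0\beta$.

**Claim.** *Let $1\le b\le b_{\max}$ and $H\ge1$ be integers with $bH\ge Q$, and put $r=q^2bH$. Then there is $E$ with $\dim E\le2r$ such that $Z/E$ has no $(t/2)$-separated subset of size $2^H$.*

We first deduce the lemma from the claim. If all points of $Z$ have length at most $t/2$, take $E=\{0\}$. Otherwise pick $z\in Z$ with $|z|>t/2$. Compare the point mass at $0$ with the distribution that moves mass $16\beta/t$ from $0$ to $z$. Their means are more than $8\beta$ apart, so by Chebyshev's inequality the two outputs are at total variation distance at least $7/8$. Pinsker's inequality gives $1024\sigma\beta^2/t^2\ge1$, and hence $Q\ge1$.

If $Q<b_{\max}$, take $H=1$ and $b=\lceil Q\rceil$. The claim gives $N(Z/E,t/2)=1$. Otherwise take $b=b_{\max}$ and $H=\lceil Q/b\rceil$. The claim gives
$$\log N(Z/E,t/2)\le H\le2Q/b_{\max}\le16q^5\sigma\beta^4/t^4.$$
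In both cases $bH\le2Q$, so $\dim E\le16q^5\sigma\beta^2/t^2$. This is the lemma.

Now suppose that the claim is false. Put
$$\delta=\frac{t}{q\sqrt b},$$
and note that $\delta\ge\beta$. We will construct a random vector whose correlation with $G$ is too large for (F2).

*Step 1: a correlation that is spread over many directions.* For a measurable map $\varphi$ into $Z$ with at most $2^H$ values, let $J_\varphi=\mathbb E[\varphi(G)G^\top]$. Let $\mathcal A$ be the compact convex set of symmetric matrices with $0\preceq A\preceq I$ and $\operatorname{tr}(I-A)\le r$.

Given $A\in\mathcal A$, let $E$ be spanned by its eigenvectors with eigenvalue below $1/2$. Then $\dim E\le2r$. Since the claim is false, $Z$ contains $2^H$ points whose projections onto $E^\perp$ are $(t/2)$-separated. Their images under $A$ are $(t/4)$-separated. Let $\varphi(G)$ maximize $\langle G,Az\rangle$ over these points. By (F1), $\operatorname{tr}(AJ_\varphi)\ge ct\sqrt H$.

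Apply the minimax theorem to the bilinear form $\operatorname{tr}(AJ)$ on $\mathcal A\times\operatorname{conv}\{J_\varphi\}$. It gives a finitely supported random index $\omega$ and maps $\varphi_\omega$ such that $J=\mathbb E_\omega J_{\varphi_\omega}$ satisfies
$$\operatorname{tr}(AJ)\ge c_1t\sqrt H\quad\text{for all }A\in\mathcal A,$$
where $c_1>0$ is absolute.

By (F2), $\operatorname{tr}(OJ_\varphi)\le3t\sqrt H$ for every orthogonal matrix $O$. So the singular values of $J$ sum to at most $3t\sqrt H$. Let $\Pi$ be the orthogonal projection that removes the top $r$ left singular vectors of $J$. (The ambient dimension exceeds $2r$, since otherwise the claim holds.) Then $\Pi\in\mathcal A$, and
$$\operatorname{tr}(\Pi J)\ge c_1t\sqrt H,\qquad\|\Pi J\|_F^2\le\frac{9t^2H}{r}=9\delta^2.\tag{5}$$

*Step 2: correlated points with a small conditional mean.* For $i=1,2,\dots$, draw $(\xi_i,\rho_i)$ as in (F4), a copy $\omega_i$ of $\omega$, and a standard Gaussian $G_i$. All of these are independent of each other and of $G$. Put
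$$U_i=\xi_i\,\varphi_{\omega_i}\big(\rho_iG+\sqrt{1-\rho_i^2}\,G_i\big)\in Z,\qquad W_i=(\xi_i,\rho_i,\omega_i,U_i).$$
The $W_i$ take finitely many values and are i.i.d. given $G$. Given $(\xi_i,\rho_i,\omega_i)$, the point $U_i$ has at most $2^H$ values, so $\mathsf I(G;W_i)\le H$.

Apply (F3) to $f=\mathbb E_\omega\varphi_\omega$. By (F4),
$$\mathbb E[U_i\mid G]=\frac{JG}{2\nu}+\sum_{j>\nu}\mathbb E[\xi\rho^j]\,f^{(j)}(G).$$
By orthogonality, the last sum has $\|\cdot\|_2$-norm at most $2^{-\nu-1}\cdot2t\le\beta\le\delta$, and it is uncorrelated with $G$. With (5), this gives
$$\mathbb E\langle G,\Pi U_i\rangle\ge\frac{c_1t\sqrt H}{2\nu},\qquad\big\|\mathbb E[\Pi U_i\mid G]\big\|_2\le2\delta.\tag{6}$$

*Step 3: one estimate carries little new information.* Let $\eta_i=\mathrm{Ent}(W_i\mid W_1,\dots,W_{i-1})$. By exchangeability, $\eta_i$ is non-increasing. It lies between $\mathrm{Ent}(W_1|G)$ and $\mathrm{Ent}(W_1|G)+H$. So some $u\in\{0,\dots,q-1\}$ has $\eta_{ub+1}-\eta_{ub+b}\le H/q$.

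Let $R=(W_1,\dots,W_{ub})$, and let $Y=(Y_1,\dots,Y_b)$ be the next $b$ variables. Write $Y_{-i}$ for $Y$ without its $i$th entry. Then $\mathsf I(G;R)\le qbH$, and exchangeability gives
$$\mathrm{Ent}(Y|R)-\sum_i\mathrm{Ent}(Y_i|Y_{-i},R)\le b\eta_{ub+1}-b\eta_{ub+b}\le bH/q.\tag{7}$$

Put $\kappa=\beta/\delta\le1$. Let $P_Y$ place mass $\kappa/b$ on each of the $b$ points $U_i$ in the block $Y$, and the remaining mass on $0$. Given $Y$, draw $M_{P_Y}$ with fresh randomness and put $M=\Pi M_{P_Y}/\kappa$. If $\bar U$ is the average of the points in the block, then
$$\|M-\Pi\bar U\|_2\le\delta.\tag{8}$$

Changing one $Y_i$ changes $P_Y$ by at most $2\kappa/b$ in the $1$-norm. By stability, $\mathsf I(Y_i;M|Y_{-i},R)\le4\sigma\kappa^2/b^2$. Also $\mathrm{Ent}(Y|M,R)\ge\sum_i\mathrm{Ent}(Y_i|Y_{-i},M,R)$. Combining these with (7) gives
$$\mathsf I(G;M|R)\le\mathsf I(Y;M|R)\le\frac{bH}q+\frac{4\sigma\kappa^2}{b}=\frac{bH+Q}{q}\le\frac{2bH}{q}.\tag{9}$$

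*Step 4: averaging many estimates.* Build $q^2$ copies of $M$ from the same $G$ and from fresh blocks. Given $G$, they are independent of each other and of $R$. Let $\bar M$ be their average. By (9) and conditional independence,
$$\mathsf I(G;\bar M)\le\mathsf I(G;R)+q^2\,\mathsf I(G;M|R)\le3qbH.$$
By (6), the average of the $q^2b$ points $\Pi U_i$ involved has second moment at most $4\delta^2+4t^2/(q^2b)=8\delta^2$. With (8), this gives $\|\bar M\|_2\le4\delta$. So (F2) yields
$$\mathbb E\langle G,M\rangle=\mathbb E\langle G,\bar M\rangle\le4\delta\sqrt{6qbH}\le10t\sqrt{H/q}.$$

On the other hand, $\mathsf I(G;Y,M)=\mathsf I(G;Y)\le bH$. So (8) and (F2) yield
$$\mathbb E\langle G,\Pi\bar U-M\rangle\le\delta\sqrt{2bH}\le2t\sqrt{H/q}.$$
Adding the last two displays and using (6), we obtain $c_1/(2\nu)\le12/(\nu\sqrt a)$. This is false once $a>(24/c_1)^2$, which proves the claim. ∎

*Proof of Theorem 1(a).* Let $\beta=4\alpha$ and $\sigma=C\bar\epsilon\Lambda$ be as in Lemma 5, and put $t_j=\gamma2^{-j}$. Start with $E_0=\{0\}$, for which $N(\mathcal X/E_0,t_0)=1$.

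Suppose $E_{j-1}$ is defined and $t_j\ge C_0\beta$. Let $Z$ be the set of vectors of length at most $2t_j$ in $(\mathcal X-\mathcal X)/E_{j-1}$. By Lemma 5, we may apply Lemma 6 to $Z$ inside $E_{j-1}^\perp$, with $\nu\le L$. Call the resulting subspace $E'$, and put $E_j=E_{j-1}+E'$.

The set $\mathcal X/E_{j-1}$ is covered by $N(\mathcal X/E_{j-1},t_{j-1})$ translates of $Z$. Moving the centers of a cover into the covered set at most doubles the radius. Hence
$$N(\mathcal X/E_j,t_j)\le N(\mathcal X/E_{j-1},t_{j-1})\,N(Z/E',t_j/2).$$
Summing geometric series, we get
$$\dim E_j\le CL^{10}\sigma\alpha^2/t_j^2,\qquad\log N(\mathcal X/E_j,t_j)\le CL^{10}\sigma\alpha^4/t_j^4.$$
For each $t\in[2C_0\beta,\gamma]$, use $E_j$ with $t/2<t_j\le t$. Scales above $\gamma$ contribute zero. Therefore $\Gamma(8C_0\alpha)\le CL^{10}\bar\epsilon\Lambda$. ∎

## Appendix C: Proof of Theorem 1(b)

Write $\Gamma=\Gamma(\alpha/4)$. At the scale $t=\gamma/3$, either $\dim E\ge1$ or $N(\mathcal X/E,t)\ge2$. So $\Gamma\ge c\gamma^2/\alpha^2$.

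*Decomposition.* Put $t_j=\gamma2^{-j}$, and let $j^*\le L$ be the first index with $t_{j^*}\le\alpha/2$. Then $t_{j^*}>\alpha/4$. For $0\le j\le j^*$, choose $E_j$ with $E_0=\{0\}$ and
$$\dim E_j\le\Gamma\alpha^2/t_j^2,\qquad\log N(\mathcal X/E_j,t_j)\le\Gamma\alpha^4/t_j^4.$$
Let $y_j(x)$ be obtained from $x$ by rounding its component in $E_j^\perp$ to a nearest center of a minimal cover. Then $|x-y_j(x)|\le t_j$, and $y_0$ is constant.

The increment $\Delta_j=y_j-y_{j-1}$ has length at most $3t_j$. Put $F_j=E_j+E_{j-1}$. The component of $\Delta_j$ in $F_j^\perp$ ranges over a finite set $D_j$, and
$$\dim F_j\le2\Gamma\alpha^2/t_j^2,\qquad\log|D_j|\le2\Gamma\alpha^4/t_j^4.$$
It suffices to estimate the crowd average of each $\Delta_j$ with accuracy $\alpha/(2L)$.

*Randomizer.* Assign disjoint uniformly random sets of $m=\lceil CL^4\Gamma/\bar\epsilon^2\rceil$ PUs to the indices $j=1,\dots,j^*$. For each selected PU, FC draws a fresh standard Gaussian $g$. The PU draws a random unit vector $u$ with mean $\Delta_j(x)/(3t_j)$, by giving a random sign to the direction of $\Delta_j(x)$ (any direction if it is zero). She reports the sign of $\langle g,u\rangle$, flipped with probability $1/(1+e^{\bar\epsilon})$. This report $\zeta$ has level $\bar\epsilon$.

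Since $\mathbb E[\operatorname{sign}\langle g,u\rangle\,g\mid u]=\sqrt{2/\pi}\,u$, the vector
$$3t_j\sqrt{\pi/2}\,\coth(\bar\epsilon/2)\,\zeta g$$
has mean $\Delta_j(x)$. Since $|\zeta|=1$, it is sub-Gaussian in every unit direction with parameter $Ct_j/\bar\epsilon$.

*Estimator.* Condition on the selected PUs. The average of these vectors is $v+w$, where $v$ is the sample average of $\Delta_j$. The noise $w$ is centered and sub-Gaussian with parameter $\tau=Ct_j/(\bar\epsilon\sqrt m)$. FC projects $v+w$ onto the convex set $F_j+\operatorname{conv}D_j$, which contains $v$.

The mean squared error within $F_j$ is at most $C\tau^2\dim F_j$. The error $z$ within $F_j^\perp$ satisfies
$$|z|^2\le\langle w,z\rangle\le\max_{y,y'\in D_j}\langle w,y-y'\rangle,$$
and the maximum has expectation at most $C\tau t_j\sqrt{\log|D_j|}$. Sampling the PUs has mean squared error at most $9t_j^2/m$. The total mean squared error is therefore at most
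$$C\Big(\frac{\Gamma\alpha^2}{\bar\epsilon^2m}+\frac{\sqrt\Gamma\,\alpha^2}{\bar\epsilon\sqrt m}+\frac{\gamma^2}m\Big)\le\frac{\alpha^2}{4L^2},$$
provided the constant in $m$ is large. At most $Lm\le n_0$ PUs are used. ∎

## Appendix D: Proof of Theorem 4

*Part (a).* The likelihood of a transcript $T$ is a product $\prod_if_i(x_i)$ with $f_i(x)\le e^{\ell_i}f_i(x')$. Bayes' rule gives two consequences.

- Under any prior on the data, the posterior has density at most $\exp(\sum_i\ell_i)$ relative to the prior. So $T$ carries at most $\Lambda$ nats about the data.
- If the $x_i$ are functions of separate independent variables, these variables stay independent given $T$. The $i$th posterior is at KL divergence at most $\ell_i$ from its prior.

Let $t\ge C\alpha$. Let $S\subset\mathcal X$ be $t$-separated, with diameter at most $4t$ and $H=\log|S|\ge\log2$. We show that
$$H\le C\Lambda\alpha^2/t^2.\tag{10}$$
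We use only data in $S$, and we project $\hat s$ onto $K=\operatorname{conv}S$, which does not increase the error. On i.i.d. data, $\hat s$ is within root-mean-square distance $2\alpha$ of the mean of the distribution.

*Step 1.* Let $\mathcal N$ be a maximal $8\alpha$-separated subset of $K$. Choose a uniform point of $\mathcal N$ and draw i.i.d. data in $S$ with that mean. Rounding $\hat s$ recovers the point with probability at least $3/4$. Fano's inequality gives $\log|\mathcal N|\le2\Lambda+1$.

*Step 2.* Now let $G,G_1,\dots,G_n$ be independent standard Gaussians, and let $x_i$ maximize $\langle G+G_i,x\rangle$ over $S$. By symmetry and (F1),
$$\mathbb E\langle G,s\rangle=\tfrac12\,\mathbb E\max_{x\in S}\langle G+G_1,x\rangle\ge c_0t\sqrt H$$
for an absolute $c_0>0$.

The Gaussian vector $G-\sum_iG_i$ is uncorrelated with every $G+G_i$, so it is independent of the data and of $T$. Put $g_i=\mathbb E[G_i\mid G,T]$ and $\mu=\mathbb E[s\mid G]$. Then
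$$\mathbb E\langle G,\hat s\rangle=\mathbb E\Big\langle\sum_iG_i,\hat s-\mu\Big\rangle=\mathbb E\Big\langle\sum_ig_i,\hat s-\mu\Big\rangle.$$
The $G_i$ are independent given $(G,T)$, so $\mathbb E\langle g_i,g_l\rangle=\mathbb E\langle G_i,G_l\rangle=0$ for $i\ne l$. By (F2), $|g_i|^2\le2\ell_i$. Hence $\mathbb E\langle G,\hat s\rangle\le2\alpha\sqrt{2\Lambda}$.

*Step 3.* With fresh randomness, let $s'$ be an average of $m$ independent points of $S$ with conditional mean $s$. Define $\hat s'$ from $\hat s$ in the same way. This preserves the expected inner products with $G$, and it moves each vector by at most $4t/\sqrt m$ in $\|\cdot\|_2$.

Let $[\cdot]$ denote rounding to $\mathcal N$. Each of $s'-[s']$ and $\hat s'-[\hat s']$ has length at most $8\alpha$ and takes at most $e^{mH}$ values. The vector $[s']-[\hat s']$ takes at most $|\mathcal N|^2$ values and has $\|\cdot\|_2$-norm at most $17\alpha+8t/\sqrt m$. Applying (F2) to these three vectors bounds $\mathbb E\langle G,s-\hat s\rangle$. With Steps 1 and 2, we get
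$$c_0t\sqrt H\le2\alpha\sqrt{2\Lambda}+16\alpha\sqrt{2mH}+2\sqrt{2\Lambda+1}\,\big(17\alpha+8t/\sqrt m\big).$$

Take $m=\lfloor(c_0t/(46\alpha))^2\rfloor\ge1$. The middle term is then at most half of the left side, and $t/\sqrt m\le C\alpha$. So $t^2H\le C'\alpha^2(\Lambda+1)$ for an absolute $C'$. Since $H\ge\log2$, the term $1$ can be absorbed once $t/\alpha$ exceeds a large enough constant. This proves (10).

*Step 4.* Let $\mathcal P(t)$ be the largest size of a $t$-separated subset of $\mathcal X$. Split such a subset according to the nearest point of a maximal $2t$-separated set. Each part has diameter at most $4t$, so (10) gives
$$\log\mathcal P(t)\le\log\mathcal P(2t)+C\Lambda\alpha^2/t^2.$$
Iterating gives $\log N(\mathcal X,t)\le\log\mathcal P(t)\le C\Lambda\alpha^2/t^2$ for all $t\ge C\alpha$. This is (a).

*Part (b).* Write $\Psi=\Psi(\alpha/4)$, which is at least $c\gamma^2/\alpha^2$. Use the decomposition of Appendix C with every $E_j=\{0\}$. Let $D_j$ now consist of the values of $\pm\Delta_j$, so that $\log(1+|D_j|)\le C\Psi\alpha^2/t_j^2$.

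Assign disjoint uniformly random sets of $\lceil CL^2t_j^2/\alpha^2\rceil$ PUs to the indices $j$. Each reports $\Delta_j(x)$ with probability $1/2$, and a uniform element of $D_j$ otherwise. This report has level $\log(1+|D_j|)$.

Twice the report is unbiased and has length at most $6t_j$. Averaging therefore gives accuracy $\alpha/(2L)$ for each $j$. Each index has total loss at most $CL^2\Psi$, and at most $CL^2\gamma^2/\alpha^2$ PUs are used in all. By symmetry, all PUs have the same expected loss.

*Part (c).* The function $\Psi$ also satisfies (1). Repeat the proof of Theorem 3 with parts (a) and (b) in place of Theorem 1. The factor $L^{10}$ disappears, and $L^5$ becomes $L^3$. A group holding a fraction $u$ of the crowd needs at most $CL^4u^2\gamma^2/\alpha^2\le nu$ members, so every group is large enough. ∎
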